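# Sharp Gathering Times for Jumping Agents with Simple Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barel, Dagès, Manor and Bruckstein proposed a gathering rule for memoryless agents in the plane: choose a random heading, and jump one unit forward if nobody is behind. They observed that $n$ agents gather in time linear in $n$, and left the proof open. We prove a linear bound for every start with distinct positions, and determine the gathering time to first order for widely spread swarms. The time $T$ needed to enter a unit disc satisfies $E|T-\tau|\le 10(\sqrt{n\tau}+n)$, where $\tau$ is the extinction time of the gradient flow of the convex-hull perimeter, suitably normalized. Consequently, as the average spread grows, the expected total distance travelled is at most $\pi+o(1)$ times that of an optimal centralized plan, and $\pi$ is best possible. For independent starting points drawn from a rotation-invariant law on a disc, with bounded positive radial density, the hull of a large swarm stays round and reaches any radius above $1/2$ at an explicit time. Finally, the shape of the cluster has a unique stationary law, with mean perimeter $\pi-\Theta(1/n)$, and its rescaled centroid converges to Brownian motion.

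## 1. Introduction

We study how efficiently mobile agents can gather when each receives one bit of information per time-step. The agents are anonymous, have no memory and no shared coordinates, and do not communicate.

Most provably correct gathering rules use the relative positions or the bearings of other agents; see the survey [2]. With bearing-only sensing, gathering has been proved for randomized discrete rules [12, 13] and for a continuous rule [3]. Less is known for binary sensors. For example, the line-of-sight controller of [11] provably gathers two robots, but larger swarms can deadlock [9].

Barel, Dagès, Manor and Bruckstein [1] introduced agents that choose random headings and sense only whether the half-plane behind them is empty. They proved gathering in finite expected time for a continuous model with a blind-zone. For their simpler, discrete model, in which the agents make unit jumps, they reported three observations without proof. The swarm enters a unit disc in time proportional to $n$, with slope about $20$ for a $50\times50$ starting square. Its radius then stays near $1/2$. The cluster wanders in what appears to be a random walk. The difficulty in this model is that jumps can increase the distances between agents.

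Our starting point is that one time-step of the discrete model is exactly a stochastic gradient step for the perimeter of the convex hull. This yields the following results, all for distinct starting positions.

In Section 2 we prove that $n$ agents starting in a disc of radius $R$ gather in expected time at most $8nR$. This settles the problem left open in [1].

In Section 3 we show that the swarm follows a deterministic flow, and that a widely spread swarm gathers at the extinction time of this flow, to first order. We deduce the sharp ratio $\pi$ to the centralized optimum, and the existence of a limiting slope for independent random starts as the spread grows.

In Section 4 we keep the spread fixed and let $n$ grow. For rotation-invariant random starts, under a density assumption, we find the exact asymptotic time to reach each radius above $1/2$.

In Section 5 we prove ergodicity of the shape, a Gaussian tail bound for the stationary radius that is uniform in $n$, and an invariance principle for the centroid. The mean stationary radius lies between $\frac12-\frac1{2n}$ and $\frac\pi4$. We do not prove that the stationary radius concentrates at $1/2$.

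Several ingredients come from earlier work. The variance was used as a Lyapunov function for gathering in [12]. At constellations of distinct points, our limiting flow is the rule of Bellaiche and Bruckstein [3] with unlimited visibility, up to a constant factor. Our comparison with the flow combines the usual stochastic subgradient estimate [15] with the theory of convex gradient flows [6], in the spirit of [4]. Parts (i) and (ii) of Lemma 6 are instances of known bounds for one-homogeneous flows [7]. Section 4 uses a random relative of convex peeling [8], which we analyze by adapting the mass comparison in the uniqueness proof of Bogachev and Kolesnikov [5].

## 2. The discrete algorithm

A constellation of $n\ge2$ agents is a vector $P=(p_1,\dots,p_n)\in\mathbb R^{2n}$. We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean norms of $\mathbb R^2$ and $\mathbb R^{2n}$, and $\hat x=x/|x|$. Let $B(r)$ be the closed disc of radius $r$ about the origin, and $\sigma$ the uniform probability measure on the unit circle.

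Let $\bar p$ be the centroid of $P$, and $R(P)$ the radius of its smallest enclosing disc. Define
$$V(P)=\sum_i|p_i-\bar p|^2,\qquad W(P)=\min_{o\in\mathbb R^2}\sum_i|p_i-o|.$$
Thus $W$ is the least total distance that fully informed agents must travel in order to meet. Since the centroid minimizes the sum of squared distances, $V\le nR^2$.

### 2.1. Sensing

The sensor of agent $i$ looks along a unit vector $u_i$, opposite to its heading. Its closed back half-plane contains no other agent exactly when $u_i$ belongs to
$$N_i(P)=\{u:\ |u|=1,\ \langle p_i-p_j,u\rangle>0\ \text{ for all } j\ne i\}.$$

### 2.2. Timing and the Motion Law

At every time-step $k$, the directions $u_i(k)$ are drawn independently from $\sigma$. The law of [1] is
$$p_i(k+1)=p_i(k)-\xi_i(k),\qquad \xi_i(k)=u_i(k)\,\mathbf 1\{u_i(k)\in N_i(P(k))\}.\tag{1}$$
Two agents at the same point block each other forever, so **we assume throughout that the starting positions are distinct**. They then remain distinct almost surely, because the landing point of a jump has no atoms.

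Let $T_r=\min\{k:R(P(k))\le r\}$. As in [1], the gathering time is $T=T_1$. We write $E_k$ for expectation given $P(0),\dots,P(k)$.

### 2.3. Proof of Convergence

**Theorem 1.** *For every starting constellation $P$ of distinct points,*
$$W(P)-n\ \le\ E\,T\ \le\ 8\sqrt{nV(P)}\ \le\ 8nR(P).$$
*The expected total distance travelled up to time $T$ equals $E\,T$.*

#### 2.3.1. Preliminaries

Let $h_P(u)=\max_i\langle p_i,u\rangle$, and let $\operatorname{Per}(P)$ be the perimeter of the convex hull, a segment being counted twice. Cauchy's formula states that
$$F(P):=\int h_P\,d\sigma=\frac{\operatorname{Per}(P)}{2\pi}.$$
The function $F$ is convex, positively homogeneous and translation invariant. Hence a vector $g\in\mathbb R^{2n}$ belongs to the subdifferential $\partial F(P)$ if and only if
$$\langle g,P\rangle=F(P)\quad\text{and}\quad\langle g,Q\rangle\le F(Q)\ \text{ for all }Q\in\mathbb R^{2n}.\tag{2}$$
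Taking $Q=(q,\dots,q)$ shows that every such $g$ satisfies $\sum_i g_i=0$.

The following inequalities are classical.

**Lemma 2.** *For every constellation, $\frac2\pi R\le F\le R$.*

*Proof.* Choose points $a,b$ that split the boundary of the hull into two arcs of equal length. Every boundary point $x$ satisfies
$$|x-\tfrac{a+b}2|\le\tfrac12(|x-a|+|x-b|)\le\tfrac14\operatorname{Per}.$$
This is the first inequality. For the second, place the origin at the center of the smallest enclosing disc, so that $h_P\le R$. ∎

**Lemma 3.** *Consider one step of (1) from a constellation $P$ of distinct points, and let $g=E\xi$. Then*

1. *$\sum_i\sigma(N_i)=E\|\xi\|^2=1$;*
2. *$g\in\partial F(P)$;*
3. *$\gamma(P):=E|\sum_i\xi_i|^2$ lies in $[1-\frac1\pi,1]$.*

*Proof.* For all but finitely many $u$, exactly one agent maximizes $\langle p_i,u\rangle$. So the sets $N_i$ partition the circle up to a finite set, which gives the first claim.

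Since $g_i=\int_{N_i}u\,d\sigma$, we have
$$\langle g,Q\rangle=\sum_i\int_{N_i}\langle q_i,u\rangle\,d\sigma\le F(Q),$$
with equality for $Q=P$. This is (2).

Independence and $\sum_i g_i=0$ give $\gamma=1-\|g\|^2$. Now $|g_i|\le\sigma(N_i)$. Also $|g_i|\le1/\pi$, since $\int\langle u,e\rangle_+\,d\sigma=1/\pi$ for every unit vector $e$. Hence $\|g\|^2\le1/\pi$. ∎

#### 2.3.2. The Lyapunov Function

**Lemma 4.** *At every time-step,*
$$E_kV(P(k+1))-V(P(k))=1-2F(P(k))-\frac{\gamma(P(k))}{n}.\tag{3}$$

*Proof.* With the origin at the centroid of $P=P(k)$,
$$V(P-\xi)=\|P\|^2-2\langle\xi,P\rangle+\|\xi\|^2-\frac1n\Big|\sum_i\xi_i\Big|^2.$$
Take expectations and apply Lemma 3. ∎

We now prove Theorem 1. Put $c=4/\pi-1$. For $k<T$ we have $R>1$, so by Lemma 2 the right side of (3) is at most
$$R-\tfrac4\pi R=-cR\le-c\sqrt{V/n}.$$
By concavity of the square root, $\sqrt V$ then decreases in expectation by at least $c/(2\sqrt n)$. Thus
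$$\sqrt{V(P(k\wedge T))}+\frac{c}{2\sqrt n}\,(k\wedge T)$$
is a supermartingale. It follows that $E\,T\le\frac2c\sqrt{nV(P)}$, and $2/c<8$.

By Lemma 3, the conditional expected number of jumps in each step is one. So the expected total distance is $E\,T$. At time $T$ all agents are within distance $1$ of a common point, so the total distance is at least $W(P)-n$. ∎

## 3. The perimeter flow

Lemma 3 suggests comparing the swarm with the solution of
$$\dot Z(t)\in-\partial F(Z(t))\ \text{ for almost every }t,\qquad Z(0)=P.\tag{4}$$
For a finite convex function on a Euclidean space, this problem has a unique Lipschitz solution on $[0,\infty)$. Moreover, $F(Z(t))$ is nonincreasing, and so is the distance between any two solutions [6, Chapter III].

While the points are distinct, each corner of the hull moves with velocity $\frac1{2\pi}$ times the sum of the unit vectors along its two sides, and the other points rest. The formulation (4) also allows points to coincide. The *extinction time* $\tau(P)$ is the first time at which they all coincide. By homogeneity, $\tau(LP)=L\,\tau(P)$ for $L>0$.

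### 3.1. The Sharp Gathering Time

**Theorem 5.** *For every starting constellation $P$ of $n\ge2$ distinct points,*
$$E\,|T-\tau(P)|\le10\Big(\sqrt{n\,\tau(P)}+n\Big)\tag{5}$$
*and*
$$W(P)\le\tau(P)\le\pi\Big(1-\frac1n\Big)W(P).\tag{6}$$
*In particular, $T/\tau(P)\to1$ in mean along any sequence of starting constellations with $W(P)/n\to\infty$, whether or not $n$ stays bounded.*

#### 3.1.1. Preliminaries

**Lemma 6.** *The following hold for every $P\in\mathbb R^{2n}$.*

*(i) $\tau(P)\le\frac\pi2\sqrt{nV(P)}$.*

*(ii) $\tau(P)\ge\sum_i|p_i-\bar p|$, and $\tau(P)\ge\frac\pi2\sum_i|\langle p_i-\bar p,e\rangle|$ for every unit vector $e$.*

*(iii) $\tau(P)\le\frac\pi n\sum_{i<j}|p_i-p_j|$.*

*(iv) If $P$ is invariant, up to relabeling, under rotation by $2\pi/m$ about the origin, where $m\ge2$, then $\tau(P)\le\frac{\pi/m}{\sin(\pi/m)}\sum_i|p_i|$.*

*Proof.* Write $g=-\dot Z$. The centroid of $Z$ is constant, because $\sum_i g_i=0$.

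(i) By (2) and Lemma 2,
$$\frac{d}{dt}V(Z)=-2F(Z)\le-\frac4\pi\sqrt{V(Z)/n}.$$
So $\sqrt{V(Z)}$ decreases at rate at least $2/(\pi\sqrt n)$ until it vanishes.

(ii) We have $p_i-\bar p=\int_0^\tau g_i\,dt$. Hence (2) gives $\sum_i\langle p_i-\bar p,q_i\rangle\le\tau F(Q)$ for all $Q$. For the first bound, let $q_i$ be a unit vector along $p_i-\bar p$, so that $F(Q)\le1$. For the second, let $q_i=\pm e$ with suitable signs, so that $F(Q)\le2/\pi$.

For the remaining parts, suppose $F(Z)>0$ and let $o$ be a point of the hull of $Z$. Put $r_o=\max_i|z_i-o|$. Let $e_i$ be the unit vector from $o$ to $z_i$, with $e_i=0$ if $z_i=o$. For small $\varepsilon>0$, all the points $z_i-\varepsilon e_i$ lie in the copy of the hull scaled about $o$ by the factor $1-\varepsilon/r_o$. Applying (2) to these points gives
$$F(Z)-\varepsilon\sum_i\langle g_i,e_i\rangle\le\Big(1-\frac\varepsilon{r_o}\Big)F(Z),$$
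that is,
$$\sum_i\langle g_i,e_i\rangle\ge\frac{F(Z)}{r_o}.\tag{7}$$

(iii) Take $o=z_j$. The hull contains a segment of length $r_o$, so the right side of (7) is at least $1/\pi$. Sum over $j$, recalling that the derivative of a Lipschitz function vanishes almost everywhere on its zero set. For almost every $t<\tau$ we obtain
$$\frac{d}{dt}\sum_{i<j}|z_i-z_j|\le-\frac n\pi.$$

(iv) By uniqueness, the flow preserves the symmetry. Take $o=0$. The hull contains a regular $m$-gon of circumradius $r_o$, so (7) gives $\frac d{dt}\sum_i|z_i|\le-\frac m\pi\sin\frac\pi m$ for almost every $t<\tau$. ∎

#### 3.1.2. The Distance to the Flow

**Lemma 7.** *The process $\|P(k)-Z(k)\|^2-k$ is a supermartingale.*

*Proof.* For fixed $Q$, (2) gives $\frac d{dt}\|Z-Q\|^2\le2(F(Q)-F(Z))$. Take $Q=P(k)$ and integrate over $[k,k+1]$. Since $F(Z)$ is nonincreasing,
$$\|P(k)-Z(k+1)\|^2\le\|P(k)-Z(k)\|^2+2F(P(k))-2F(Z(k+1)).$$
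On the other hand, expanding the square and using Lemma 3 gives
$$E_k\|P(k+1)-Z(k+1)\|^2\le\|P(k)-Z(k+1)\|^2-2F(P(k))+2F(Z(k+1))+1.$$
When the two inequalities are added, the terms containing $F$ cancel. ∎

We now prove Theorem 5. Inequality (6) follows from Lemma 6(ii) and (iii), because the triangle inequality gives $\sum_{i<j}|p_i-p_j|\le(n-1)W$.

For (5), write $\tau=\tau(P)$ and $k=\lceil\tau\rceil$. All points of $Z(k)$ coincide, so Lemma 7 gives
$$E\,V(P(k))\le E\|P(k)-Z(k)\|^2\le k.$$
Applying Theorem 1 from time $k$, and then Jensen's inequality, we get
$$E(T-\tau)_+\le1+8\sqrt{nk}.$$

On the event $T<\tau$, Lemma 6(i) and $V(P(T))\le n$ give
$$\tau-T=\tau(Z(T))\le\frac\pi2\sqrt n\,\Big(\sqrt n+\|P(T)-Z(T)\|\Big).$$
Here we used that $\sqrt V$ is a seminorm bounded by $\|\cdot\|$. Optional stopping in Lemma 7 at time $T\wedge k$ now yields
$$E(\tau-T)_+\le\frac\pi2\big(n+\sqrt{nk}\big).$$
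Since $n\ge2$, we have $\sqrt{nk}\le\sqrt{n\tau}+n/\sqrt2$ and $1\le n/2$. Adding the two bounds proves (5). ∎

### 3.2. System Behavior

The first consequence compares the swarm with a planner who knows every position.

**Corollary 8.** *As $W(P)/n\to\infty$, the expected total distance travelled before gathering is at most $(\pi+o(1))W(P)$. No constant smaller than $\pi$ works for all $n$.*

*Proof.* The bound follows from Theorems 1 and 5. For sharpness, fix $n-1$ agents in a unit disc and place the last one at distance $L\to\infty$. Then $W=L+O(n)$, while Lemma 6(ii) gives $\tau\ge\pi(1-\frac1n)L-O(n)$. By Theorem 5, the ratio tends to $\pi(1-\frac1n)$. ∎

The second consequence concerns the slope measured in [1].

**Corollary 9.** *Let $\mu$ be an atomless probability measure on the plane with finite second moment. Let $p_i(0)=Lx_i$, where the $x_i$ are independent with law $\mu$. There is a constant $\tau(\mu)\in(0,\infty)$ such that*
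$$\frac{T}{nL}\to\tau(\mu)\quad\text{in mean}$$
*as $n$ and $L$ both tend to infinity, at arbitrary rates. If $\mu$ is rotation invariant, then $\tau(\mu)=\int|x|\,d\mu$. If $\mu$ is uniform on a unit square, then $\pi/8\le\tau(\mu)<0.425$.*

*Proof.* Let $P$ and $Q$ each have $n$ points. Since the flow is a contraction, the solution started at $Q$ has $\sqrt V\le\|P-Q\|$ at time $\tau(P)$. Lemma 6(i) and symmetry then give
$$|\tau(P)-\tau(Q)|\le\frac\pi2\sqrt n\,\|P-Q\|.$$

Repeating every point of $P$ exactly $l$ times multiplies $\tau$ by $l$. Indeed, if $g$ satisfies (2), then $l$ copies of $g/l$ satisfy (2) for the repeated constellation.

Therefore $\tau(P)/n$ depends only on the empirical measure of $P$, and it is $\frac\pi2$-Lipschitz in the quadratic Wasserstein distance $d_2$. It extends by continuity to a function $\tau(\mu)$ on all laws with finite second moment. The empirical measure $\mu_n$ of the $x_i$ satisfies $E\,d_2(\mu_n,\mu)\to0$, and (5) gives
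$$E\Big|\frac T{nL}-\tau(\mu_n)\Big|\le10\Big(\sqrt{E\,\tau(\mu_n)/L}+1/L\Big).$$
This proves convergence.

The bounds of Lemma 6 pass to the limit; for (iv), approximate by the union of $m$ rotated copies of a sample. In particular $\tau(\mu)>0$. For rotation-invariant $\mu$, combine (ii) with (iv) and let $m\to\infty$. For the square, (ii) gives $\tau(\mu)\ge\frac\pi2\cdot\frac14$, and (iv) with $m=4$ gives
$$\tau(\mu)\le\frac{\pi}{2\sqrt2}\cdot\frac{\sqrt2+\ln(1+\sqrt2)}6<0.425.\qquad∎$$

For a square of side $L=50$, the leading term $L\tau(\mu)$ lies between $19.6$ and $21.3$. This agrees with the measured slope of about $20$, although the error bound (5) is too coarse to certify the slope at that value of $L$.

## 4. Round swarms

We now keep the initial spread fixed, so that the jumps are no longer small compared with the swarm.

**Theorem 10.** *Let the starting positions be independent, with a rotation-invariant law $\mu$ on $B(\rho)$, where $\rho>\frac12$. Assume that $|x|$ has a density under $\mu$ that is bounded and positive on $[\frac12,\rho]$. Put*
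$$M(r)=\int\lceil|x|-r\rceil_+\,d\mu=\sum_{j\ge0}\mu(|x|>r+j).$$
*For each fixed $r\in(\frac12,\rho)$, as $n\to\infty$, the convex hull at step $\lfloor nM(r)\rfloor$ converges to $B(r)$ in Hausdorff distance, and $T_r/n\to M(r)$. Both limits hold in probability.*

An agent starting at $x$ needs at least $\lceil|x|-r\rceil_+$ unit jumps to reach $B(r)$. So in this setting only a vanishing fraction of the jumps is wasted.

### 4.1. Preliminaries

Consider the *erosion process*, which follows (1) except that an agent is deleted when it would jump. Let $K_t$ be the hull of the survivors at step $\lfloor nt\rfloor$. Let $h_t$ be its support function, with $h_t=-\infty$ if nobody survives.

While there are survivors, their sets $N_i$ partition the circle up to a finite set. So for a bounded function $w$ determined by the past, the conditional expectation of the sum of $w(u_i)$ over the agents deleted in one step is $\int w\,d\sigma$.

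**Lemma 11.** *Let $0<b<a$. Let $\nu$ be a rotation-invariant probability measure on $B(a)$ such that $s(r)=\nu(|x|>r)$ is Lipschitz and strictly decreasing on $[b,a]$. Start the erosion from constellations of distinct points whose empirical measures converge weakly to $\nu$, and which satisfy $\max_i|p_i|\le a+o(1)$. Then $K_{s(r)}\to B(r)$ in probability for every $r\in(b,a)$.*

*Proof.* **The hull is not too small.** Fix $\alpha\in(0,1)$ and define
$$t^*(r,u)=\min\{1,\ \inf\{t\ge0:h_t(u)<r\}\}.$$
This function is nonincreasing in $r$. Let
$$\ell(x)=\big(\alpha s(|x|)-t^*(|x|,\hat x)\big)_+\quad\text{for } b<|x|\le a,$$
and $\ell(x)=0$ otherwise. Also let
$$w(t,u)=\big(s(\max\{h_t(u),b\})-t/\alpha\big)_+.$$
Consider the set of pairs $(t,x)$ with $b<|x|\le a$, $h_t(\hat x)<|x|$ and $0\le t<\alpha s(|x|)$. Computing its $dt\,d\nu$ measure in two ways gives
$$\omega:=\int\ell\,d\nu=\int_0^1\!\!\int w(t,u)\,d\sigma\,dt.$$
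We shall show that $E\omega\to0$.

An agent with $\ell(p_i)>0$ is deleted at some step $k$ with $k/n\le t^*(|p_i|,\hat p_i)$. Its direction $u$ at that step satisfies $h_{k/n}(u)=\langle p_i,u\rangle\le|p_i|$. Hence $w(k/n,u)\ge\ell(p_i)/\alpha$. Summing over deletions,
$$E\,\frac1n\sum_i\ell(p_i)\le\alpha\,E\,\frac1n\sum_{k<n}\int w(k/n,u)\,d\sigma\le\alpha E\omega+\frac1n.\tag{8}$$

Next we compare the left side with $\omega$. Fix $\eta>0$. For large $n$, all the nonempty hulls have $2a$-Lipschitz support functions. So there is a deterministic $\delta\in(0,\eta/2)$ such that
$$t^*(|y|,\hat y)\le t^*(|x|-\eta,\hat x)$$
whenever $b+\eta\le|x|\le a-\eta$ and $|y-x|\le\delta$. If $C$ is the Lipschitz constant of $s$, such pairs satisfy
$$\ell(y)\ge\ell(x)-C\eta-\big[t^*(|x|-\eta,\hat x)-t^*(|x|,\hat x)\big].$$
Since $t^*$ is monotone in $r$ with values in $[0,1]$, the bracket has $\nu$-integral at most $C\eta$ over these $x$. The rest of the annulus $b<|x|\le a$ has mass at most $2C\eta$.

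By weak convergence, we can couple a point $x$ of law $\nu$ with a uniformly chosen starting position $y$ so that $|x-y|\le\delta$ with probability $1-o(1)$. Therefore, for every realization of the erosion,
$$\frac1n\sum_i\ell(p_i)\ge\omega-4C\eta-o(1),$$
with a deterministic error term. Since $\eta$ is arbitrary and $\alpha<1$, (8) implies $E\omega\to0$.

Now fix $r\in(b,a)$ and $\varepsilon>0$ with $r-2\varepsilon>b$. Choose $\alpha$ so that $\alpha s(r-\varepsilon)>s(r)$. If $K_{s(r)}$ does not contain $B(r-2\varepsilon)$, then $h_{s(r)}<r-\varepsilon$ on an arc whose length is bounded below. On this arc, $w(t,u)\ge s(r-\varepsilon)-t/\alpha$ for all $t\ge s(r)$. This forces $\omega$ to exceed a positive constant. Hence $K_{s(r)}\supset B(r-2\varepsilon)$ with probability tending to one.

**The hull is not too large.** Fix $r_1\in(r,a)$. While there are survivors, the number of deletions in a step has conditional mean one and variance at most one. By the first part, survivors remain at step $\lfloor ns(r_1)\rfloor$ with probability tending to one. So, in probability, $ns(r_1)+o(n)$ agents have been deleted by that step.

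Again by the first part, all of them satisfy $|p_i|\ge r_1-o(1)$. Only $ns(r_1)+o(n)$ agents satisfy this inequality. Thus the number of survivors outside $B(r_1)$ is $o(n)$ in probability, and therefore also in mean.

Consider a later step at which some survivor lies outside $B(r_1+\varepsilon)$. The support function then exceeds $r_1$ on an arc of measure at least $c=c(r_1,\varepsilon)>0$. So the expected number of deletions outside $B(r_1)$ in this step is at least $c$. It follows that the expected number of such steps is $o(n)$.

The hulls are nested and $s(r)>s(r_1)$. Hence $K_{s(r)}\subset B(r_1+\varepsilon)$ with probability tending to one. Finally, $r_1-r$ and $\varepsilon$ can be taken arbitrarily small. ∎

### 4.2. Proof of Convergence

We prove Theorem 10 one layer at a time. For $a\in(\frac12,\rho]$, put $k_a=\lfloor nM(a)\rfloor$, and let $\mu_a$ be the image of $\mu$ under
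$$\Phi_a(x)=x-\lceil|x|-a\rceil_+\,\hat x.$$
A point that $\Phi_a$ carries past the origin lands in $B(\frac12)$. It follows that, for $\frac12<r\le a$ with $a-r<1$,
$$\Phi_r\circ\Phi_a=\Phi_r,\qquad\mu_a(|x|>r)=M(r)-M(a).\tag{9}$$

Let $H(a)$ be the statement that the following hold in probability:

- the empirical measure at step $k_a$ converges weakly to $\mu_a$;
- the hull at step $k_a$ converges to $B(a)$;
- the hull contains $B(a-o(1))$ at every step up to $k_a$.

The law of large numbers gives $H(\rho)$.

Assume $H(a)$, and put $\beta(a)=\sqrt{a^2+2}-1$. For $a>\frac12$ we have $\max\{\frac12,a-1\}<\beta(a)<a$. Take $\beta(a)<b<r<a$, and run the erosion from $P(k_a)$ with the same directions as the swarm.

By (9) and the density assumption, Lemma 11 applies with $\nu=\mu_a$. (We condition on $P(k_a)$, along subsequences on which the limits in $H(a)$ hold almost surely.) Since the eroded hulls are nested, $K_{s(r')}\to B(r')$ uniformly for $r'$ in compact subsets of $(b,a]$.

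As long as the eroded hull contains $B(b)$, an agent that jumps from $x$ with direction $u$ satisfies
$$|x-u|^2=|x|^2+1-2\langle x,u\rangle\le a^2+1-2b+o(1)<b^2.$$
The last inequality holds because $b>\beta(a)$. The agent thus lands in the interior of the eroded hull, where it neither moves nor blocks anyone. So with probability tending to one, the swarm and the erosion have the same hull from step $k_a$ to step $k_r=k_a+ns(r)+O(1)$. This proves the last two parts of $H(r)$.

An agent that jumps when the hull is close to $B(r')$ has $|x|\le r'+o(1)$ and $\langle x,u\rangle\ge r'-o(1)$. Hence $u=\hat x+o(1)$, uniformly over these jumps. By step $k_r$, agents with $|p_i(k_a)|>r+o(1)$ have jumped exactly once, and those with $|p_i(k_a)|<r-o(1)$ have not moved. The measure $\mu_a$ gives no mass to the circle of radius $r$. So the empirical measure converges to the image of $\mu_a$ under $\Phi_r$, which is $\mu_r$ by (9).

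Thus $H(a)$ implies $H(r)$ for all $r\in(\beta(a),a)$. Since $\beta$ is continuous and $\beta(a)<a$ for every $a>\frac12$, the statement $H(r)$ holds throughout $(\frac12,\rho]$.

Finally, for $\frac12<r'<r<r''<\rho$, we have $k_{r''}<T_r\le k_{r'}$ with probability tending to one. Continuity of $M$ completes the proof. ∎

## 5. The gathered cluster

The *shape* $X(k)=(p_i(k)-\bar p(k))_{i\le n}$ is a Markov chain on centered constellations of distinct points.

**Theorem 12.** *For each $n\ge2$, the shape has a unique invariant law $\Pi_n$, and converges to it in total variation from every start with distinct positions. Put $\kappa_n=\int\gamma\,d\Pi_n\in[1-\frac1\pi,1]$.*

*(i) There is an absolute constant $C$ such that $\int e^{R^2/200}\,d\Pi_n\le C$.*

*(ii) $\int\operatorname{Per}\,d\Pi_n=\pi(1-\kappa_n/n)$. Consequently $\frac12-\frac1{2n}\le\int R\,d\Pi_n\le\frac\pi4$.*

*(iii) The centroid is a martingale. For fixed $n$, as $k\to\infty$, the process $t\mapsto(\bar p(\lfloor kt\rfloor)-\bar p(0))/\sqrt k$ converges in law to planar Brownian motion with covariance $\frac{\kappa_n}{2n^2}I$ per unit time.*

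### 5.1. Preliminaries

The next two lemmas are proved in the appendices.

**Lemma 13.** *Let $\Psi(P)=\sum_{i\ne j}e^{|p_i-p_j|^2/100}$. There is an absolute constant $C$ such that*
$$E_k\Psi(P(k+1))-\Psi(P(k))\le n\big(C-e^{R(P(k))^2/200}\big).$$

**Lemma 14.** *For each $n$ there is a probability measure $\chi$ with the following property. For every $v>0$, there are $m\ge1$ and $c>0$ such that the laws of $X(m)$ and $X(m+1)$ both dominate $c\chi$ whenever $V(X(0))\le v$.*

We also use Foster's criterion in the following form [14, Chapters 11, 13 and 17]. Suppose an irreducible aperiodic chain has a finite nonnegative function whose expected increment is bounded above, and is at most $-1$ outside a small set on which the function is bounded. Then the chain has a unique invariant law. From every start it converges to this law in total variation, and time averages of bounded functions converge almost surely.

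### 5.2. Proof of Convergence

By Lemma 14, the shape chain is irreducible and aperiodic, and every set $\{V\le v\}$ is small. By Lemmas 2 and 4, the expected increment of $V$ is at most $1-\frac4\pi\sqrt{V/n}$. Foster's criterion therefore gives the first assertion of Theorem 12. By uniqueness, $\Pi_n$ is rotation invariant.

Summing the inequality of Lemma 13 gives
$$\frac1k\sum_{j<k}E\,e^{R(P(j))^2/200}\le C+\frac{\Psi(P(0))}{nk}.$$
Truncate the exponential, let $k\to\infty$, and then remove the truncation. This proves (i).

In particular, $V\le nR^2$ is integrable under $\Pi_n$. Integrating (3) gives $2\int F\,d\Pi_n=1-\kappa_n/n$. Together with Lemma 2, this proves (ii).

The increments of $\bar p$ are $-\frac1n\sum_i\xi_i$. They are bounded and have conditional mean zero. Their conditional covariance is a bounded function of the shape, with trace $\gamma/n^2$. Its time average converges almost surely to its mean under $\Pi_n$, which equals $\frac{\kappa_n}{2n^2}I$ by rotation invariance. A martingale with bounded increments, whose averaged conditional covariances converge to a constant matrix, rescales to Brownian motion with that covariance [10, Theorem 7.1.4]. This proves (iii). ∎

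## 6. Conclusion

Agents that jump forward whenever nobody is behind them perform stochastic gradient descent on the perimeter of their convex hull. From distinct positions in a disc of radius $R$, they gather in expected time at most $8nR$. When they are widely spread, their gathering time is asymptotically the extinction time of the perimeter flow, and their expected total travel is asymptotically within a factor $\pi$ of the optimum. After gathering, the cluster has mean perimeter just below $\pi$ and diffuses with variance of order $n^{-2}$ per step.

Two questions remain open. The first is whether the limiting slope for the square is exactly $\pi/8$. The second is whether the stationary radius concentrates at $1/2$ as $n\to\infty$. Theorem 10 shows that round swarms come arbitrarily close to this radius, but not that they stay there.

## Appendix A. Proof of Lemma 13

Let $\lambda=1/100$ and $\varphi(x)=e^{\lambda|x|^2}$. After one step, the difference between agents $i$ and $j$ is the average of $p_i-p_j-2\xi_i$ and $p_i-p_j+2\xi_j$. Since $\varphi$ is convex and even,
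$$\Psi(P-\xi)\le\sum_{i\ne j}\varphi(p_i-p_j-2\xi_i).$$

Fix $j$ and place the origin at $p_j$, so that $h=h_P\ge0$. Let $x(u)$ be the position of the agent that is extreme in direction $u$, and let $d=\max_i|p_i|\ge R$. The expected change of the terms with this $j$ is at most
$$I_j=\int e^{\lambda|x(u)|^2}\big(e^{4\lambda(1-h(u))}-1\big)\,d\sigma.$$
Here we have included the directions in $N_j$, on which the integrand is positive. Suppose first that $d$ exceeds a large absolute constant.

*The negative part.* For $u$ within angle $10/d$ of the direction of a farthest agent, we have $|x(u)|^2\ge h(u)^2\ge d^2-100$ and $e^{4\lambda(1-h(u))}\le\frac12$. These directions have measure $10/(\pi d)$. Since $10/(2\pi e)>0.5$, they contribute at most $-0.5\,e^{\lambda d^2}/d$.

*The positive part.* The integrand is positive only where $h<1$, and there its second factor is less than $0.05$. Let $u^\perp$ be $u$ rotated by $\pi/2$, and put
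$$A_\pm=\{u:\ h(u)<1,\ \pm\langle x(u),u^\perp\rangle\ge d/2\}.$$
If $u\in A_+$ and $u'$ is $u$ rotated by $t\in[0,\pi/2]$, then
$$h(u')\ge\langle x(u),u'\rangle\ge\frac d2\sin t\ge\frac{d\,t}{\pi}.$$
So $A_+$ meets each quadrant in a set of angular diameter at most $\pi/d$, and $\sigma(A_+)\le2/d$. The same holds for $A_-$. At all other directions with $h<1$, we have $|x(u)|^2\le1+d^2/4$.

Combining the two parts, for large $d$,
$$I_j\le-0.3\,\frac{e^{\lambda d^2}}d+e^{\lambda(1+d^2/4)}\le-e^{\lambda d^2/2}.$$
For bounded $d$, the integral $I_j$ is bounded above by an absolute constant. In all cases $I_j\le C-e^{R^2/200}$. Summing over $j$ proves the lemma. ∎

## Appendix B. Proof of Lemma 14

Each $N_i$ lies in a half-circle, and $1-q\ge4^{-q}$ for $0\le q\le\frac12$. So in any step, nobody moves with probability at least $\frac14$. Similarly, for every Borel set $A$ of directions, the probability that exactly one agent moves, with its direction in $A$, is at least $\sigma(A)/4$.

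It therefore suffices to consider the *serial process*, which draws one direction $u$ from $\sigma$ and moves the agent extreme in that direction by $-u$. Any lower bound on its law at a bounded stopping time transfers to (1), up to a constant factor. Idle steps pad the duration to $m$ or $m+1$.

Put $b=\frac12-\frac1{4n}$ and $a=\frac12-\frac1{8n}$.

**Compressing the swarm.** With the origin at the centroid, a serial move changes $V$ by $1-\frac1n-2h_P(u)$. If some agent is farther than $b$ from the centroid, then $h_P\ge\frac12-\frac3{8n}$ on an arc whose measure is bounded below in terms of $n$. A direction in this arc reduces $V$ by at least $\frac1{4n}$.

Hence, with probability bounded below in terms of $n$ and $v$, all agents are within $b$ of the centroid after at most $4nv$ moves. We fix the origin at this centroid for the rest of the proof.

**Steering one agent.** Call a move $x\mapsto x-u$ *admissible* if $\langle x,u\rangle>a$. If all the other agents lie in $B(a)$, such a direction moves the agent at $x$.

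For $|x|>\frac12$, there are two linearly independent unit vectors $u_\pm$ with $\langle x,u_\pm\rangle=\frac12$. The directions $u_+,-u_+,u_-,-u_-$ form an admissible loop at $x$, because $\langle x-u_\pm,-u_\pm\rangle=\frac12>a$. As a function of the four directions, the endpoint has derivative of rank two.

Admissibility is an open condition. So $x$ has a neighborhood in which any point can be joined to any other by an admissible path. Since the set $\{|x|>\frac12\}$ is connected, any two of its points can be joined in this way.

Let $y=(\frac{a+b}2,0)$. It is reached by an admissible move from $y+(1,0)$, and hence by an admissible path from every $x$ with $|x|>\frac12$. Begin this path with the loop above, so that its endpoint map has rank two. By the implicit function theorem, random admissible paths of the same length have an endpoint measure that dominates a multiple of area near $y$, uniformly for starting points near $x$.

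The annulus $S=\{1-b\le|x|\le1+b\}$ is compact and lies in $\{|x|>\frac12\}$. So there are $c_1>0$ and a closed disc $D$ about $y$, contained in $B(a)\cap\{x_1>b\}$, with the following property. From any point of $S$, a bounded number of random moves are all admissible and end in a given Borel set $A\subset D$ with probability at least $c_1\operatorname{area}(A)$. The disc and the constants depend only on $n$.

**Relocating all agents.** Choose an arc $J$ about $(-1,0)$ such that $\langle z,u\rangle<-b$ for all $z\in D$ and $u\in J$. Suppose that some agents are in $B(b)$ and the rest are in $D$. A direction in $J$ then moves one of the agents in $B(b)$ into $S$, and which agent moves does not depend on the positions in $D$. Steer this agent into $D$ as above.

After $n$ repetitions, the joint law of the positions dominates $(c_1\sigma(J))^n$ times Lebesgue measure on $D^n$. The lemma follows, with $\chi$ the law of the shape of $n$ independent uniform points of $D$. ∎

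## References

[1] A. Barel, T. Dagès, R. Manor, and A. M. Bruckstein, *Probabilistic gathering of agents with simple sensors*, SIAM J. Appl. Math., 81 (2021), pp. 620–640; arXiv:1902.00294.

[2] A. Barel, R. Manor, and A. M. Bruckstein, *Come together: Multi-agent geometric consensus*, arXiv:1902.01455.

[3] L. I. Bellaiche and A. M. Bruckstein, *Continuous time gathering of agents with limited visibility and bearing-only sensing*, Swarm Intell., 11 (2017), pp. 271–293.

[4] M. Benaïm, J. Hofbauer, and S. Sorin, *Stochastic approximations and differential inclusions*, SIAM J. Control Optim., 44 (2005), pp. 328–348.

[5] V. I. Bogachev and A. V. Kolesnikov, *Mass transport generated by a flow of Gauss maps*, J. Funct. Anal., 256 (2009), pp. 940–957.

[6] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[7] L. Bungert, M. Burger, A. Chambolle, and M. Novaga, *Nonlinear spectral decompositions by gradient flows of one-homogeneous functionals*, Anal. PDE, 14 (2021), pp. 823–860.

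[8] J. Calder and C. K. Smart, *The limit shape of convex hull peeling*, Duke Math. J., 169 (2020), pp. 2079–2124.

[9] J. J. Daymude, N. C. Harasha, A. W. Richa, and R. Yiu, *Deadlock and noise in self-organized aggregation without computation*, arXiv:2108.09403.

[10] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*, Wiley, 1986.

[11] M. Gauci, J. Chen, W. Li, T. J. Dodd, and R. Groß, *Self-organized aggregation without computation*, Int. J. Robot. Res., 33 (2014), pp. 1145–1161.

[12] N. Gordon, I. A. Wagner, and A. M. Bruckstein, *A randomized gathering algorithm for multiple robots with limited sensing capabilities*, Proc. MARS Workshop at ICINCO, 2005.

[13] R. Manor and A. M. Bruckstein, *Discrete time gathering of agents with bearing only and limited visibility range sensors*, technical report, Technion, 2016.

[14] S. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed., Cambridge University Press, 2009.

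[15] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, *Robust stochastic approximation approach to stochastic programming*, SIAM J. Optim., 19 (2009), pp. 1574–1609.
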